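\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\uL}{\underline{L}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hl}{\widehat{\lambda}}

\begin{document}
\title{Minimisation of a convex quadratic under a general quadratic constraint: a short, geometric proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the main theorem of Albers, Critchley and Gower, which specifies the minimum and all the minimisers of a convex quadratic on a quadric. It rests on two observations. The first, about quadratics on a single line, provides a global Lagrange multiplier. The second, a comparison of two Lagrangians, shows that this multiplier is unique and locates it. Neither distinguishes elliptic, hyperbolic and parabolic constraints, or interior and boundary multipliers. No use is made of the continuity, monotonicity or limits of the secular function, nor of the Lagrange multiplier rule. Both observations hold in any coordinates, so the problem can also be solved without reduction to canonical form.
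\end{abstract}

\section{Introduction}

\subsection{Background}

This paper concerns the minimisation of a convex quadratic subject to one quadratic constraint, a problem common to statistics and to trust region methods. Albers, Critchley and Gower \cite{ACG} reduce it to a \emph{regular dimension-reduced canonical form}. Their main result, \cite[Theorem 8.1]{ACG}, gives the minimum and the solution set of every such form. Our purpose is to prove that result more simply.

The proof in \cite{ACG} \emph{searches} for a multiplier. It establishes the monotonicity and limits of a rational function $f$, often called the secular function. It then examines the interior and the ends of an interval of multipliers in turn, and checks that these cases leave no gap.

The trust region literature instead \emph{starts from a minimiser}. The Lagrange multiplier rule is applied there, and the resulting Lagrangian is shown to be convex: see Sorensen \cite{Sorensen} for the sphere and Mor\'e \cite{More} for a general quadric. Wu and Xia \cite[Section 2.1]{WuXia} give a very brief version, using a dense set of chords through a minimiser at which the constraint has nonzero gradient.

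Here, the multiplier comes first, and everything needed about $f$ is deduced from it. Its existence (Lemma \ref{lem:line}) is a known fact, being a special case of the S-lemma with equality of Xia, Wang and Sheu \cite[Theorem 3]{XWS}. Closest to our proof of it is the work of Nguyen and Sheu \cite{NS}. Using canonical forms and connected components, they show that this S-lemma fails only when the quadric separates a sublevel set. Arguing by connectedness, and restricting attention to two points, are familiar devices from proofs of Finsler's theorem \cite{Finsler} and of the S-lemma: see Yuan \cite{Yuan} and the survey \cite{PT}. The comparison of Lagrangians in Proposition \ref{prop:sign} is a standard one, in the manner of Everett \cite{Everett}. What is offered here is the reduction of existence to a few sentences about one line, and the observation that the whole classification in \cite{ACG} then follows from one inequality. No result from these papers is assumed.

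\subsection{Notation and conventions}

Matrices are real, a prime denotes transposition, and $A^{-}$ is the Moore--Penrose inverse of $A$. For symmetric $A$, we write $A\succ O$ if all its eigenvalues are positive, and $A\succeq O$ if none is negative. A \emph{quadratic} is a polynomial of degree at most two. Other notation follows \cite[Section 8]{ACG}, with asterisks dropped.

\subsection{The general problem $\mathbb{P}$}

\begin{definition}
Given symmetric $n\times n$ matrices $A\succeq O$ and $B$, with $A\neq O$, vectors $t,b\in R^n$ and $k\in R$, put
\[
L(w):=(w-t)'A(w-t),\qquad Q(w):=w'Bw+2b'w-k,
\]
and assume that the \emph{feasible set} $W:=\{w:Q(w)=0\}$ is nonempty. The problem $\mathbb{P}$ is to find
\[
\uL:=\inf_{w\in W}L(w)\quad\text{and}\quad \hW:=\{w\in W:L(w)=\uL\}.
\]
For $\lambda\in R$, its \emph{Lagrangian} is $\Lag_\lambda:=L-\lambda Q$. We call the target $t$ \emph{singular} if $Q(t)=0$ and $Bt+b=0$.
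\end{definition}

\subsection{Overview of paper}

Section \ref{sec:exist} provides a multiplier and Section \ref{sec:locate} locates it. Section \ref{sec:main} reads off the main result, Theorem \ref{thm:main}, whose proof is then complete. Section \ref{sec:other} is a supplement on problems not in canonical form, while Section \ref{sec:disc} compares the proof with earlier ones.

\section{Existence of a multiplier}\label{sec:exist}

\begin{lemma}\label{lem:line}
If $Q$ takes both signs, there is a real $\hl$ with $\Lag_{\hl}\geq\uL$ throughout $R^n$.
\end{lemma}

\begin{proof}
On $W$, $\Lag_\lambda=L\geq\uL$ for every $\lambda$. Call $\lambda$ \emph{too small} if $\Lag_\lambda(u)<\uL$ for some $u$ with $Q(u)<0$, and \emph{too large} if $\Lag_\lambda(v)<\uL$ for some $v$ with $Q(v)>0$. We seek a value that is neither. The values of each kind form a nonempty open set: a union of open half-lines, one for each $u$ or $v$. As $R$ is connected, it is enough to show that no $\lambda$ is of both kinds.

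Suppose that one is, and restrict all functions to the line through $u$ and $v$. Then $\Lag_\lambda<\uL$ at $u$ and $v$, whereas $\Lag_\lambda\geq\uL$ at a zero of $Q$ between them. So the quadratic $\Lag_\lambda$ is strictly concave, and stays below $\uL$ outside the segment $[u,v]$. Since $L$ is convex, $Q$ must have degree two on the line. Having opposite signs at $u$ and $v$, it therefore has a second zero, outside $[u,v]$. But $\Lag_\lambda\geq\uL$ at that zero, a contradiction.
\end{proof}

\noindent Geometrically, a line on which $Q$ has degree two cannot cross the quadric just once.

\section{Location of the multiplier}\label{sec:locate}

In this section, $A\succ O$. Thus $\hW\neq\emptyset$, since $W$ is closed and $L$ has compact sublevel sets.

\begin{definition}
$W_N(\lambda)$ is the set of points minimising $\Lag_\lambda$ over $R^n$, and $W(\lambda):=W\cap W_N(\lambda)$. The \emph{admissible region} is $\Lambda:=\{\lambda:A-\lambda B\succeq O\}$, with interior $\Lambda^\circ$.
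\end{definition}

A non-convex quadratic has no minimiser, while a convex one is minimised exactly where it is stationary. So $W_N(\lambda)$ is empty for $\lambda\notin\Lambda$, and is otherwise the solution set of the \emph{normal equations}
\begin{equation}\label{eq:normal}
A(w-t)=\lambda(Bw+b).
\end{equation}
Here, $\Lambda$ is the closed interval on which $1-\lambda\gamma\geq0$ for every eigenvalue $\gamma$ of $A^{-1/2}BA^{-1/2}$. On $\Lambda^\circ$, which contains $0$, these inequalities are strict. There, (\ref{eq:normal}) has a unique solution $w(\lambda)$, and we define
\[
f(\lambda):=Q(w(\lambda)),\qquad \underline{f}:=\inf_{\Lambda^\circ}f,\qquad \overline{f}:=\sup_{\Lambda^\circ}f .
\]

\begin{proposition}\label{prop:sign}
Suppose that $Q$ takes both signs and that $t$ is not singular. With $\hl$ as in Lemma \ref{lem:line}:
\begin{enumerate}
\item[(i)] $\hl\in\Lambda$ and $W(\hl)=\hW$;
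\item[(ii)] $(\lambda-\hl)\,Q(w)>0$ whenever $\lambda\neq\hl$ and $w\in W_N(\lambda)$.
\end{enumerate}
In particular, $W(\lambda)=\emptyset$ for every $\lambda\neq\hl$, while
\begin{equation}\label{eq:sign}
\operatorname{sign}f(\lambda)=\operatorname{sign}(\lambda-\hl)\qquad(\lambda\in\Lambda^\circ).
\end{equation}
\end{proposition}

\begin{proof}
We have $\Lag_{\hl}\geq\uL$ everywhere, and the feasible points giving equality form the nonempty set $\hW$. This proves (i). For (ii), since $w$ minimises $\Lag_\lambda$, which equals $\uL$ on $\hW$,
\[
\Lag_\lambda(w)\;\leq\;\uL\;\leq\;\Lag_{\hl}(w)\;=\;\Lag_\lambda(w)+(\lambda-\hl)\,Q(w).
\]
Hence $(\lambda-\hl)Q(w)\geq0$. If $Q(w)=0$, equality holds throughout, so that $w$ minimises $\Lag_{\hl}$ too. Then (\ref{eq:normal}) holds for two different multipliers, giving $Bw+b=0$ and $w=t$. This makes $t$ singular, contrary to hypothesis.
\end{proof}

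\section{Solving the canonical form}\label{sec:main}

\subsection{The form and its potential solution sets}

\begin{definition}
Let $\gamma_1>\dots>\gamma_q$ be nonzero, with $\gamma_1>0$, let $\delta\in R^q$ have nonnegative elements, and let $\varepsilon\geq0$. A \emph{regular dimension-reduced canonical form} is an instance of $\mathbb{P}$ in which $w=(y,z')'$, $y\in R$, $z\in R^q$, and
\[
L(w)=y^2+\|z-\delta\|^2,\qquad Q(w)=\sum_{i=1}^q\gamma_iz_i^2+2\varepsilon y-k,
\]
the variable $y$ being deleted if $\varepsilon=0$ (the case $m_0=0$ of \cite{ACG}). We put $l_0:=\varepsilon$ and $l_i:=|\gamma_i|\delta_i$. The form is called
\begin{enumerate}
\item[(a)] \emph{non-Lagrangian} if $\varepsilon=k=0$, $\delta\neq0$ and $\gamma_q>0$;
\item[(b)] \emph{multiply-Lagrangian} if $\varepsilon=k=0$ and $\delta=0$;
\item[(c)] \emph{singly-Lagrangian} otherwise.
\end{enumerate}
\end{definition}

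The normal equations now read
\begin{equation}\label{eq:coord}
y=\lambda\varepsilon,\qquad(1-\lambda\gamma_i)z_i=\delta_i\quad(i=1,\dots,q),
\end{equation}
so that $f(\lambda)=\sum_i\gamma_i\delta_i^2(1-\lambda\gamma_i)^{-2}+2\varepsilon^2\lambda-k$. If $\gamma_q>0$, then $\Lambda=(-\infty,\gamma_1^{-1}]$ and we put $J:=\{1\}$. If $\gamma_q<0$, then $\Lambda=[\gamma_q^{-1},\gamma_1^{-1}]$ and we put $J:=\{1,q\}$.

\begin{definition}
The \emph{potential solution sets} are $W_\circ:=\bigcup_{\lambda\in\Lambda^\circ}W(\lambda)$ and $W_j:=W(\gamma_j^{-1})$, $j\in J$. For $j\in J$, let $e_j$ be the unit vector along the $z_j$-axis, let $w_j$ be the point with
\[
y=\varepsilon/\gamma_j,\qquad z_j=0,\qquad z_i=\delta_i/(1-\gamma_i/\gamma_j)\quad(i\neq j),
\]
and let $f_j:=Q(w_j)$.
\end{definition}

\subsection{The minimum and the solution set}

\begin{theorem}[Albers, Critchley and Gower]\label{thm:main}
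Let $\mathbb{P}$ be a regular dimension-reduced canonical form.
\begin{enumerate}
\item[(a)] If it is non-Lagrangian, $W_\circ=W_1=\emptyset$, $\hW=W=\{0\}$ and $\uL=\sum_{i=1}^q\gamma_i^{-2}l_i^2>0$.
\item[(b)] If it is multiply-Lagrangian, $\uL=0$ and $\hW=W_\circ=W_j=\{0\}$ for each $j\in J$.
\item[(c)] If it is singly-Lagrangian, exactly one potential solution set is nonempty, and it equals $\hW$. Moreover, $\underline{f}<0$ if $\gamma_q>0$, while
\[
\begin{array}{lclcl}
\hW=W_\circ&\Leftrightarrow&\underline{f}<0<\overline{f},&&\\[2pt]
\hW=W_1&\Leftrightarrow&\overline{f}\leq0&\Leftrightarrow&[\delta_1=0,\ f_1\leq0],\\[2pt]
\hW=W_q&\Leftrightarrow&\underline{f}\geq0&\Leftrightarrow&[\delta_q=0,\ f_q\geq0],
\end{array}
\]
the last line applying only if $\gamma_q<0$. When $\hW=W_\circ$, $f$ has a unique zero $\hl$ in $\Lambda^\circ$, and
\[
\hW=\{w(\hl)\},\qquad
\uL=\hl^2\Big\{l_0^2+\sum_{i=1}^q(1-\hl\gamma_i)^{-2}l_i^2\Big\}.
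\]
When $\hW=W_j$, putting $\zeta_j:=\sqrt{-f_j/\gamma_j}$,
\[
\hW=\{w_j\pm\zeta_je_j\},\qquad
\uL=\gamma_j^{-2}\Big\{l_0^2+\sum_{1\leq i\leq q,\ i\neq j}(1-\gamma_i/\gamma_j)^{-2}l_i^2\Big\}+\zeta_j^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The only feasible point is $0$. Its loss is $\|\delta\|^2$, and it fails (\ref{eq:coord}) for every $\lambda$, as $\delta\neq0$.

(b) Here, $L$ vanishes only at $0$, which is feasible and satisfies (\ref{eq:coord}) for every $\lambda\in\Lambda$. So $0\in W(\lambda)$, and any $w\in W(\lambda)$ has $L(w)=\Lag_\lambda(w)=\Lag_\lambda(0)=0$.

(c) We have $\gamma_q<0$, $\varepsilon>0$ or $k>0$: otherwise, $W\neq\emptyset$ forces $k=0$, giving (a) or (b). Thus $Q$ takes negative values and, as $\gamma_1>0$, positive ones. The target is singular only in case (b). So Proposition \ref{prop:sign} applies: the potential solution set corresponding to $\hl$ is $\hW$, and the others are empty.

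By (\ref{eq:sign}), $\overline{f}\leq0$ exactly when $\hl$ is the right end point of $\Lambda$. Likewise, $\underline{f}\geq0$ exactly when $\hl$ is its left end point, which exists only if $\gamma_q<0$. Hence $\underline{f}<0<\overline{f}$ exactly when $\hl\in\Lambda^\circ$. In that case, $\hl$ is the only zero of $f$, and $\hW=\{w(\hl)\}$.

The rest is substitution. At $\lambda=\gamma_j^{-1}$, (\ref{eq:coord}) is consistent if and only if $\delta_j=0$. Its solutions are then $w_j+\zeta e_j$, $\zeta\in R$, at which $Q=f_j+\gamma_j\zeta^2$. This gives the bracketed conditions and the form of $W_j$. Finally, (\ref{eq:coord}) gives $y^2=\lambda^2l_0^2$ and, whenever $\lambda\gamma_i\neq1$, $(z_i-\delta_i)^2=\lambda^2(1-\lambda\gamma_i)^{-2}l_i^2$. Adding these terms, together with $\zeta_j^2$ on $W_j$, gives $\uL$.
\end{proof}

\begin{remark}
In \cite{ACG}, $\underline{f}$ and $\overline{f}$ are defined as here, and their values are then tabulated. Inserting those values into $\overline{f}\leq0$ and $\underline{f}\geq0$ yields the bracketed conditions in (c). For $\gamma_q>0$, it turns $\underline{f}<0$ into $[\varepsilon>0$ or $k>0]$, the first step in the proof of (c). The theorem has therefore been proved under either reading of $\underline{f}$ and $\overline{f}$, without use of the table.
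\end{remark}

\section{Solving $\mathbb{P}$ without canonical form}\label{sec:other}

\subsection{Positive definite $A$}

Sections \ref{sec:exist} and \ref{sec:locate} allow any $B$, so repeated or zero eigenvalues need no preliminary treatment. Only two trivial cases lie outside Proposition \ref{prop:sign}. If $t$ is singular, $\hW=\{t\}$. If $Q$ does not take both signs, its zeros are its global extrema, so that $W=\{w:Bw+b=0\}$. The solution is then the $A$-orthogonal projection of $t$ onto this affine subspace.

\begin{corollary}\label{cor:general}
Let $A\succ O$, let $Q$ take both signs, and suppose that $t$ is not singular. If, at an end point $\lambda$ of $\Lambda$, (\ref{eq:normal}) is consistent and its solution $v$ of least loss has $\lambda Q(v)\leq0$, then
\[
\hW=\{v+h:(A-\lambda B)h=0,\ h'Ah=-\lambda Q(v)\},\qquad \uL=L(v)-\lambda Q(v).
\]
If there is no such end point, $f$ has a unique zero $\hl$, and $\hW=\{w(\hl)\}$.
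\end{corollary}

\begin{proof}
At an end point, $\lambda\neq0$ and $A-\lambda B$ is singular. If (\ref{eq:normal}) is consistent, its solutions are $v+h$ with $(A-\lambda B)h=0$. On this set, $\Lag_\lambda$ is constant, while $L(v+h)=L(v)+h'Ah$ by the choice of $v$. Hence $\lambda Q(v+h)=\lambda Q(v)+h'Ah$. So $W(\lambda)$ is the displayed set, and is nonempty exactly when $\lambda Q(v)\leq0$. Now apply Proposition \ref{prop:sign}.
\end{proof}

\noindent Geometrically, the solution set is a point or a sphere in the metric of $A$. This accounts for the orthogonal indeterminacy described in \cite[Corollary 8.1]{ACG}.

\subsection{Singular $A$}

The following condenses the reduction in \cite[Section 5]{ACG}. After an affine change of variables, $w=(x_1',x_0')'$ and $L(w)=\|x_1\|^2$. Changing the sign of $Q$ if necessary, take $Q(0)\leq0$. Partition $B$ and $b$ to match $w$, and put
\[
c(x_1):=B_{01}x_1+b_0,\qquad
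Q_1(x_1):=x_1'B_{11}x_1+2b_1'x_1-k-c(x_1)'B_{00}^{-}c(x_1).
\]

\begin{proposition}
$\uL>0$ if and only if
\begin{equation}\label{eq:cond}
-B_{00}\succeq O,\quad c(x_1)\in\operatorname{range}B_{00}\text{ for all }x_1,\quad\text{and}\quad Q_1(0)<0.
\end{equation}
In that case, $Q_1$ has a zero, and $w\in\hW$ exactly when $x_1$ minimises $\|x_1\|^2$ subject to $Q_1(x_1)=0$, while $B_{00}x_0=-c(x_1)$. Otherwise, $\uL=0$ and $\hW=\{w\in W:x_1=0\}$, which may be empty.
\end{proposition}

\begin{proof}
For fixed $x_1$, $Q$ is bounded above in $x_0$ exactly when $-B_{00}\succeq O$ and $c(x_1)\in\operatorname{range}B_{00}$. Its maximum is then $Q_1(x_1)$, attained exactly where $B_{00}x_0=-c(x_1)$.

If $\uL>0$, $Q$ has no zero on the convex set $\{w:\|x_1\|^2<\uL\}$, and so is negative there. This gives (\ref{eq:cond}) for small $x_1$ and hence, $c$ being affine, for all $x_1$.

Conversely, assume (\ref{eq:cond}). Every feasible $w$ has $Q_1(x_1)\geq0>Q_1(0)$. So either $Q_1(x_1)=0$, or $Q_1$ has a zero $\kappa x_1$ with $0<\kappa<1$. Also, each zero $x_1$ of $Q_1$ extends to a feasible point precisely by solving $B_{00}x_0=-c(x_1)$. Thus $\uL=\min\{\|x_1\|^2:Q_1(x_1)=0\}>0$, with $\hW$ as stated.
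\end{proof}

\begin{remark}
The constraint $Q\leq0$ is handled as in \cite[Section 4]{ACG}. If some points of zero loss satisfy it, they are the solutions. If none does, $Q(t)>0$, and the segment from any point with $Q<0$ to $t$ meets $W$ at a point of smaller loss. The infimum and solution set are then those of $\mathbb{P}$.
\end{remark}

\section{Discussion}\label{sec:disc}

In \cite[Section 8]{ACG}, Theorem \ref{thm:main} is reached through four lemmas and three propositions. These rely on the continuity and monotonicity of $f$, on six limiting values, and on a separate account of constant $f$. That a multiplier exists emerges only when the cases are assembled. Here, Lemma \ref{lem:line} and Proposition \ref{prop:sign} take their place, and neither involves cases or coordinates. The sole property of $f$ required is its sign (\ref{eq:sign}), which is obtained without reference to its formula. Interior and boundary multipliers are first distinguished when the answer is written down.

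The chord argument \cite{Sorensen,WuXia} shares with Lemma \ref{lem:line} the use of a second intersection with the quadric. However, its line passes through a minimiser. It therefore needs the multiplier rule beforehand, a density argument for the directions giving no second intersection, and separate treatment of a minimiser at which the constraint has zero gradient, such as the vertex of a cone. Joining points on \emph{opposite sides} of the quadric removes all three steps. Such a line is never tangent and, in the situation to be excluded, convexity of $L$ guarantees the second intersection.

\begin{thebibliography}{10}

\bibitem{ACG} C.~J. Albers, F. Critchley and J.~C. Gower. Explicit minimisation of a convex quadratic under a general quadratic constraint: a global, analytic approach. arXiv:1707.06467, 2017.

\bibitem{Everett} H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \emph{Operations Research}, 11:399--417, 1963.

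\bibitem{Finsler} P. Finsler. \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. \emph{Commentarii Mathematici Helvetici}, 9:188--192, 1937.

\bibitem{More} J.~J. Mor\'e. Generalizations of the trust region problem. \emph{Optimization Methods and Software}, 2:189--209, 1993.

\bibitem{NS} H.-Q. Nguyen and R.-L. Sheu. Geometric properties for level sets of quadratic functions. \emph{Journal of Global Optimization}, 73:349--369, 2019.

\bibitem{PT} I. P\'olik and T. Terlaky. A survey of the S-lemma. \emph{SIAM Review}, 49:371--418, 2007.

\bibitem{Sorensen} D.~C. Sorensen. Newton's method with a model trust region modification. \emph{SIAM Journal on Numerical Analysis}, 19:409--426, 1982.

\bibitem{WuXia} S. Wu and Y. Xia. Sharp gradient exponents for equality-constrained generalized trust-region subproblems. arXiv:2612.36926, 2026.

\bibitem{XWS} Y. Xia, S. Wang and R.-L. Sheu. S-lemma with equality and its applications. \emph{Mathematical Programming}, 156:513--547, 2016.

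\bibitem{Yuan} Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. \emph{Mathematical Programming}, 47:53--63, 1990.

\end{thebibliography}
\end{document}
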